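\documentclass{article}
\usepackage{fullpage,times,booktabs,hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\def\reals{{\mathbb R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\va{\mathbf{a}}
\def\ve{\mathbf{e}}
\def\vn{\mathbf{n}}
\def\X{\mathbf{X}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Last Iterate of the Polyak Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given the optimal value and no other parameter, the best iterate of gradient descent with the Polyak step size attains the standard rates in four regimes of convex optimization at once. This note asks whether the current iterate can do so. For rules whose step is a fixed positive continuous function of the time, the current gap and the current gradient norm, it cannot, and we determine the exact trade-off between the four exponents. No such rule has exponent above $1/3$ on Lipschitz convex functions. The Polyak step itself has no uniform last-iterate rate on smooth convex functions. We then show that a rule which remembers two real numbers attains all four standard rates at every iterate, up to absolute constants.
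\end{abstract}

\section{Introduction}

Consider gradient descent on a convex function $f$ whose minimum value $f(\x^\star)$ is known:
\begin{equation}\label{eq:gd}
\x_{t+1}=\x_t-\eta_t\nabla f(\x_t).
\end{equation}
Polyak \cite{polyak} proposed the step size $\eta_t=(f(\x_t)-f(\x^\star))/\|\nabla f(\x_t)\|^2$. Hazan and Kakade \cite{hk} proved that this one rule attains the four rates in the first row of Table~\ref{table:rates}, without being told the Lipschitz, smoothness or strong convexity constant. He et al.\ \cite{he} showed that the two smooth rates are tight for it.

These guarantees concern the best point visited. The step size looks only at the present, so the stored best point is the only memory that the algorithm has. We ask whether that memory can be dropped, with the Polyak step or with any other step of the same kind.

Last iterates have been studied mostly one regime at a time. On non-smooth functions the usual schedules lose a factor $\log T$ \cite{sz,harvey}. The loss disappears if the horizon is known \cite{jain,zg1}, or if one leaves the form \eqref{eq:gd} \cite{ns}. For Lipschitz convex functions, a polylogarithmic loss is unavoidable with predetermined steps and an unknown horizon \cite{ks}. Negative results are also known for non-smooth functions with a quadratic upper bound \cite{gtd}; see \cite{od} for their relation to the Polyak step.

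The closest work is that of Zamani and Glineur \cite{zg2}. They report a last-iterate rate of order $T^{-1/4}$ for the Polyak step on Lipschitz functions, with a matching example, and they propose faster variants that use the horizon or momentum. We raise the lower bound from $T^{-1/4}$ to a constant. Consequently, an upper bound of order $T^{-1/4}$ cannot hold for the step displayed above if the gradient norms are only assumed to be bounded. Our examples use norms that vary widely along the run, and they do not apply to a step whose denominator is the squared Lipschitz constant. Appendix~\ref{app:plane} gives a quadratic in two variables on which the failure can be checked directly.

{\bf This work:}
We prove lower bounds for all \emph{memoryless} rules, in which $\eta_t$ is a fixed positive continuous function of $t$, the current gap and the current gradient norm. For these rules the four regimes conflict. The exponents that can be attained together are described exactly by one parameter $a\in[0,\frac12]$, and they are attained by multiplying the Polyak step by $(t+1)^{-a}$. We then give a step size that keeps two numbers from the past and attains all four rates of \cite{hk} at every iterate. It uses $f(\x^\star)$, but no other parameter and no horizon.

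\begin{table}[t]
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & convex & smooth & strongly convex & well conditioned\\
\hline
best iterate, Polyak step \cite{hk} & $T^{-1/2}$ & $T^{-1}$ & $T^{-1}$ & $\exp(-T/\kappa)$\\
\hline
last iterate, Polyak step ($a=0$) & $1$ & $1$ & $T^{-1/2}$ & $\exp(-T/\kappa)$\\
last iterate, $a=1/3$ & $T^{-1/3}$ & $T^{-2/3}$ & $T^{-2/3}$ & $\exp(-T^{2/3}/\kappa)$\\
last iterate, $a=1/2$ & $T^{-1/4}$ & $T^{-1}$ & $T^{-1/2}$ & $\exp(-T^{1/2}/\kappa)$\\
\hline
last iterate, Algorithm~\ref{alg:memory} & $T^{-1/2}$ & $T^{-1}$ & $T^{-1}$ & $\exp(-T/\kappa)$\\
\hline
\end{tabular}
\end{center}
\caption{Error after $T$ steps, where $\kappa$ is the condition number. Absolute constants and the other problem parameters are omitted. The three middle rows lie on the optimal trade-off curve for memoryless rules (Theorem~\ref{thm:memoryless}). The last row is Theorem~\ref{thm:memory}.}
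\label{table:rates}
\end{table}

\section{Convexity Preliminaries}

Throughout, $f:\reals^n\to\reals$ is convex and $\x^\star$ is a minimizer. We write:
\begin{itemize}
\item $h(\x)=f(\x)-f(\x^\star)$ and $h_t=h(\x_t)$ for the gap;
\item $d_t=\|\x_t-\x^\star\|$ for the Euclidean distance to the minimizer;
\item $\nabla_t$ for the subgradient returned at $\x_t$, which may be any subgradient there;
\item $s_t=\eta_t\|\nabla_t\|$ for the length of the step taken;
\item $p_t=h_t/\|\nabla_t\|$ for the length of the Polyak step.
\end{itemize}
A method that reaches $h_t=0$ stays at that point. When bounding $h_T$ from above we may therefore assume $h_t>0$ for all $t\le T$.

In a statement about $h_T$, the letter $G$ denotes a bound on $\|\nabla_0\|,\dots,\|\nabla_T\|$. In our lower bounds, $G$ bounds the subgradients on a whole ball around $\x^\star$ that contains the iterates. The function $f$ is $\beta$-smooth if its gradient is $\beta$-Lipschitz, and $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex. It is well conditioned if it is both. We use the following standard inequalities \cite{nesterov}, each under the assumption whose constant it involves:
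\begin{equation}\label{eq:basic}
p_t\le d_t,\qquad h_t\le Gp_t,\qquad h_t\le 2\beta p_t^2,\qquad
\frac\alpha2d_t^2\le h_t\le\frac\beta2d_t^2,\qquad h_t\le\frac{\|\nabla_t\|^2}{2\alpha}.
\end{equation}
The third is a rewriting of $\|\nabla_t\|^2\le2\beta h_t$. We also need the usual one-step inequality, with an arbitrary comparison point.

\begin{lemma}\label{lem:step}
If $\eta_t\ge0$, then for every $\y$,
\[
\|\x_{t+1}-\y\|^2\le\|\x_t-\y\|^2-2\eta_t\big(h_t-h(\y)\big)+s_t^2 .
\]
If also $s_t\le p_t$, then $d_{t+1}^2\le d_t^2-\eta_th_t$.
\end{lemma}
\begin{proof}
Expand the square and use $\nabla_t^\top(\x_t-\y)\ge h_t-h(\y)$. For the second claim, take $\y=\x^\star$ and note that $s_t^2\le s_tp_t=\eta_th_t$.
\end{proof}

\section{Main Results}

A \emph{memoryless rule} is a sequence of continuous functions $\varphi_t:(0,\infty)^2\to(0,\infty)$, used in \eqref{eq:gd} as
\[
\eta_t=\varphi_t\big(h_t,\|\nabla_t\|\big).
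\]
The functions are fixed in advance. They do not depend on the horizon, the dimension, or $G,\alpha,\beta,d_0$. The Polyak step and its damped and clipped versions are examples.

The worst-case errors of a rule at time $T$ are
\[
E_1(T)=\sup\frac{h_T}{Gd_0},\qquad E_2(T)=\sup\frac{h_T}{\beta d_0^2},\qquad E_3(T)=\sup\frac{\alpha h_T}{G^2}.
\]
The suprema range over all runs, in any dimension, on convex, smooth convex and strongly convex functions respectively. We say that the rule \emph{has exponents} $(e_1,e_2,e_3,e_4)\in[0,1]^4$ if there are constants $C,c>0$ such that, for all $T\ge1$,
\[
E_i(T)\le CT^{-e_i}\quad(i=1,2,3),\qquad\text{and}\qquad h_T\le C\beta d_0^2\exp\Big(-c\,\frac\alpha\beta\,T^{e_4}\Big)
\]
on every well conditioned function. The rates of \cite{hk} correspond to $(\frac12,1,1,1)$. We do not consider accelerated rates, with $e_2>1$.

\begin{theorem}\label{thm:memoryless}
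(Memoryless Step Sizes) A memoryless rule with exponents $(e_1,e_2,e_3,e_4)\in[0,1]^4$ exists if and only if, for some $a\in[0,\frac12]$,
\begin{equation}\label{eq:frontier}
e_1\le\min\Big\{a,\frac{1-a}2\Big\},\qquad e_2\le2a,\qquad e_3\le\min\Big\{\frac{1+a}2,\,1-a\Big\},\qquad e_4\le1-a .
\end{equation}
In that case they are attained by
\begin{equation}\label{eq:damped}
\eta_t=(t+1)^{-a}\,\frac{h_t}{\|\nabla_t\|^2}.
\end{equation}
The restriction $e_1\le\frac13$ holds even if nothing is required in the other three regimes.
\end{theorem}

For example, linear convergence on well conditioned functions forces $a=0$, and so rules out any polynomial rate in the first two regimes. The rate $1/T$ on smooth functions forces $e_1\le\frac14$. For the rule \eqref{eq:damped} the upper and lower bounds below match for every $T$ in the first three regimes. In particular, the Polyak step satisfies
\[
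E_1(T)=\Theta(1),\qquad E_2(T)=\Theta(1),\qquad E_3(T)=\Theta(T^{-1/2}).
\]

A memoryless rule cannot tell whether the current Polyak length $p_t$ is typical of the run or far longer than all earlier ones. In the first case damping wastes time. In the second, an undamped step may land high on a steep part of $f$ that has not yet been seen.

Algorithm~\ref{alg:memory} tells the two cases apart by remembering the shortest Polyak length $\sigma_t$. It also keeps a reference gap $b_t$, and shortens its step to zero as the gap approaches $2b_t$. A running minimum of Polyak step sizes was used earlier, in the stochastic setting, by Orvieto et al.\ \cite{orvieto}.

\begin{algorithm}[t]
\caption{Polyak step size with memory}
\label{alg:memory}
\begin{algorithmic}[1]
\STATE Input: $\x_0$ and $f(\x^\star)$. Set $\sigma_{-1}=b_{-1}=\infty$.
\FOR{$t=0,1,2,\dots$}
\STATE $\sigma_t=\min\{\sigma_{t-1},p_t\}$, where $p_t=h_t/\|\nabla_t\|$
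\STATE If $p_t\le4\sigma_t$ or $h_t\le b_{t-1}$, set $b_t=h_t$. Otherwise set $b_t=b_{t-1}$.
\STATE $\x_{t+1}=\x_t-\eta_t\nabla_t$, where $\eta_t=\dfrac{\sigma_t^2}{b_t}\Big(2-\dfrac{h_t}{b_t}\Big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:memory}
(The Polyak Step Size with Memory) The step sizes of Algorithm~\ref{alg:memory} are positive, and for every $T\ge1$,
\[
h_T\le\min\left\{\frac{14\,Gd_0}{\sqrt T},\ \frac{192\,\beta d_0^2}{T},\ \frac{384\,G^2}{\alpha T},\ 192\,\beta d_0^2\Big(1-\frac{\alpha}{192\,\beta}\Big)^T\right\},
\]
where each term is included whenever $f$ satisfies the corresponding assumptions.
\end{theorem}

\subsection{Analysis: the lower bounds}

Fix a memoryless rule. We measure its steps against the Polyak step by
\[
\gamma_t=\sup_{h,g>0}\frac{g^2\varphi_t(h,g)}{h}\in(0,\infty],\qquad \Gamma_T=1+\sum_{t<T}(\gamma_t+\gamma_t^2).
\]
The first lemma shows that a large $\gamma_t$ can be punished at time $t+1$.

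\begin{lemma}\label{lem:wall}
For every $t\ge0$, we have $E_1(t+1)\ge\gamma_t/12$ and $E_2(t+1)\ge\gamma_t^2/72$.
\end{lemma}
\begin{proof}
Fix $h,g>0$ and put $p=h/g$ and $\gamma=g^2\varphi_t(h,g)/h$. It suffices to prove both bounds with $\gamma$ in place of $\gamma_t$.

We build a run whose gap is $h$ at times $0,\dots,t$. Its gradient norms will be $g_j=2(t+1)g$ for $j<t$, and $g_t=g$. These data determine the lengths $p_j=h/g_j$ and $s_j=g_j\varphi_j(h,g_j)>0$, with $s_t=\gamma p$.

For a small $\theta>0$, take unit vectors $\va_0,\dots,\va_t\in\reals^{t+2}$ with all pairwise inner products equal to $-\theta$. Let $\ve$ be a unit vector orthogonal to all of them. Define
\[
\x_j=-\sum_{k<j}s_k\va_k,\qquad \x^\star=-2\sum_{k\le t}p_k\va_k-2p\,\ve,\qquad \ell_j(\x)=h+g_j\va_j^\top(\x-\x_j).
\]
Then $d_0^2\le4\sum_{k\le t}p_k^2+4p^2\le9p^2$. For distinct $i,j\le t$,
\[
\va_j^\top(\x_i-\x_j)=
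\begin{cases}
-\theta\sum_{i\le k<j}s_k & \text{if } i<j,\\[2pt]
-s_j+\theta\sum_{j<k<i}s_k & \text{if } i>j.
\end{cases}
\]
Both expressions are negative for small $\theta$. Also $\ell_j(\x^\star)\to-h$ as $\theta\to0$. Hence, for small $\theta$, the function $P=\max\{0,\ell_0,\dots,\ell_t\}$ equals $\ell_j$ near $\x_j$ for each $j\le t$, and vanishes near $\x^\star$.

Convolve $P$ with a smooth even probability density of small support. The result $\tilde P$ is convex and nonnegative, and agrees with $P$ near $\x_0,\dots,\x_t,\x^\star$. It is $G_0$-Lipschitz and $\beta_0$-smooth for some finite $G_0,\beta_0$.

Let $\vn=(\ve-\va_t)/\sqrt2$ and $\lambda=\gamma p/2$. For $j\le t$,
\[
\sqrt2\,\vn^\top\x_j=-\theta\sum_{k<j}s_k\le0,\qquad
\sqrt2\,\vn^\top\x^\star=-2\theta\sum_{k<t}p_k\le0,\qquad
\sqrt2\,\vn^\top\x_{t+1}=\gamma p-\theta\sum_{k<t}s_k .
\]
We take $\theta$ small enough that also $\vn^\top\x_{t+1}\ge\lambda$. Let $H$ vanish on $(-\infty,0]$ and have derivative $\min\{r,\lambda\}$ at $r>0$. For $M>0$, put
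\[
f(\x)=\tilde P(\x)+M\,H(\vn^\top\x).
\]
The second term and its gradient vanish at $\x_0,\dots,\x_t,\x^\star$. So $f(\x^\star)=0$ is the minimum, and the rule started at $\x_0$ produces $\x_1,\dots,\x_{t+1}$. We have
\[
h_{t+1}\ge M\lambda^2/2,\qquad G=G_0+M\lambda,\qquad \beta=\beta_0+M.
\]
Letting $M\to\infty$ gives $E_1(t+1)\ge\lambda/(6p)=\gamma/12$ and $E_2(t+1)\ge\lambda^2/(18p^2)=\gamma^2/72$.
\end{proof}

The next lemma shows that short steps are slow, and that long steps are punished even under strong convexity. It builds on the maximum-of-coordinates function of Nemirovski and Yudin \cite{ny}.

\begin{lemma}\label{lem:slow}
If $T\ge1$ and $\Gamma_T<\infty$, then
\[
E_1(T)\ge\frac1{12\sqrt{\Gamma_T}},\qquad E_3(T)\ge\frac1{72\,\Gamma_T},\qquad E_3(T)\ge\frac{\gamma_{T-1}}{432\sqrt{\Gamma_T}}.
\]
\end{lemma}
\begin{proof}
Let $N=3\sqrt{\Gamma_T}\ge3$. Write points of $\reals\times\reals^{T+1}$ as $\X=(z,\y)$ with $\y=(y^{(0)},\dots,y^{(T)})$, and let $\ve_z,\ve_0,\dots,\ve_T$ be the coordinate vectors. For $\alpha,r>0$ define
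\[
F(\X)=\tfrac12\|\X\|^2+\max\Big\{0,\ z+N\max\{0,y^{(0)},\dots,y^{(T)}\}\Big\},\qquad f(\x)=\alpha r^2F(\x/r).
\]
The function $f$ is $\alpha$-strongly convex, with minimum $0$ at the origin. Start at $\x_0=r\ve_z$. The points $\X_t=\x_t/r=(z_t,\y_t)$ follow gradient descent on $F$ with step sizes $\theta_t=\alpha\eta_t$.

We choose the subgradients so that, for all $t\le T$,
\begin{equation}\label{eq:invariant}
1-\frac4{N^2}\sum_{j<t}\gamma_j\le z_t\le1,\qquad \|\y_t\|^2\le\frac4{N^2}\sum_{j<t}\gamma_j^2,\qquad y_t^{(j)}\le0\ \ (j<t),\qquad y_t^{(j)}=0\ \ (j\ge t).
\end{equation}
This holds at $t=0$. If it holds at $t$, then $z_t\ge\frac12$, $\|\y_t\|^2\le\frac12$ and $\frac12\le F(\X_t)\le2$. Moreover,
\begin{equation}\label{eq:subgradient}
\X_t+\ve_z+\nu\,\ve_t\in\partial F(\X_t)\qquad\text{for every }\nu\in[0,N].
\end{equation}
Return the subgradient with $\nu=N$. Its norm is at least $N$, so for $t<T$ we have $\theta_t\le2\gamma_t/N^2\le1$. The update is
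\[
z_{t+1}=z_t-\theta_t(z_t+1),\qquad \y_{t+1}=(1-\theta_t)\y_t-\theta_tN\ve_t,
\]
which gives \eqref{eq:invariant} at $t+1$.

All the $\X_t$ lie in the ball of radius $\sqrt2$ around the origin. There the subgradients of $F$ have norm at most $\sqrt2+1+N\le2N$. So $G=2\alpha rN$, $d_0=r$ and $h_T\ge\alpha r^2/2$. This proves the first two bounds.

For the third, let $t=T-1$, fix $h,g>0$, and put $\gamma=g^2\varphi_t(h,g)/h$. For each $r>0$ take $\alpha=g/(3r)$ and run the construction for $t$ steps. Since the rule is continuous, $h_t=grF(\X_t)/3$ is continuous in $r$. It lies in $[gr/6,\,2gr/3]$, so it equals $h$ for some $r$. Fix this $r$.

Now add $N\max\{0,-y^{(t)}\}$ to $F$. This term is convex and nonnegative, and it vanishes at $\X_0,\dots,\X_t$ and at the origin. So the minimum is unchanged, and the run so far and \eqref{eq:subgradient} remain valid.

Since $\|\X_t+\ve_z\|^2\le\frac92$, some $\nu\in[2,3]$ makes the norm in \eqref{eq:subgradient} equal to $3$. Return this subgradient at time $t$. The rule then sees exactly $(h,g)$, and so
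\[
\theta_t=\frac{\gamma F(\X_t)}9\in\Big[\frac\gamma{18},\frac{2\gamma}9\Big],\qquad y_T^{(t)}=-\theta_t\nu\le-\frac\gamma9,\qquad h_T\ge\frac{\alpha r^2N\gamma}9.
\]
As $N\ge3\max\{1,\gamma\}$, we have $\|\X_T\|\le\sqrt2+2\gamma/3\le N$. On the ball of radius $N$, the subgradients of the new $F$ have norm at most $3N+1\le4N$. Taking $G=4\alpha rN$ gives $E_3(T)\ge\gamma/(144N)$. The supremum over $h,g$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:quadratic}
If $T\ge1$ and $\Gamma_T<\infty$, there is a quadratic with $\alpha=1$ and $\beta=2$, and a starting point, for which $h_T\ge\beta d_0^2\,(8T)^{-4\Gamma_T}>0$.
\end{lemma}
\begin{proof}
Take $f(\x)=\frac12\sum_{i=0}^T\lambda_i(x^{(i)})^2$ with $\lambda_i=1+i/T$, and $\x_0=(1,\dots,1)$. By \eqref{eq:basic}, $\eta_t\le\gamma_t/2$. For each $t$, at most one $i$ satisfies $|\lambda_i-1/\eta_t|<1/(2T)$. So some $i$ satisfies this for no $t<T$.

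For that $i$, the factor $|1-\eta_t\lambda_i|$ is at least $e^{-4\eta_t}$ if $\eta_t\le\frac14$, and at least $1/(8T)$ otherwise. In both cases it is at least $(8T)^{-4\eta_t}\ge(8T)^{-2\gamma_t}$. Thus $h_T\ge\frac12(8T)^{-4(\Gamma_T-1)}$, while $\beta d_0^2\le4T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}, necessity]
Suppose the rule has exponents $(e_1,e_2,e_3,e_4)$. Then $E_1$ is bounded, so $\bar\gamma=\sup_t\gamma_t$ is finite by Lemma~\ref{lem:wall}. Hence $1\le\Gamma_T\le1+(1+\bar\gamma)\sum_{t<T}\gamma_t=O(T)$. Define $a\in[0,1]$ by
\[
1-a=\limsup_{T\to\infty}\frac{\log\Gamma_T}{\log T}.
\]
Lemma~\ref{lem:wall} gives $\gamma_t=O((t+1)^{-e_1})$ and $\gamma_t=O((t+1)^{-e_2/2})$. Summing over $t$ gives $e_1\le a$ and $e_2\le2a$. The third bound of Lemma~\ref{lem:slow} gives
\[
\sqrt{\Gamma_{t+1}}-\sqrt{\Gamma_t}\le\frac{(1+\bar\gamma)\gamma_t}{\sqrt{\Gamma_{t+1}}}=O\big((t+1)^{-e_3}\big).
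\]
Summing gives $1-a\le2(1-e_3)$, that is, $e_3\le(1+a)/2$.

In the other direction, the first two bounds of Lemma~\ref{lem:slow} give $\Gamma_T=\Omega(T^{2e_1})$ and $\Gamma_T=\Omega(T^{e_3})$. If $e_4>0$, Lemma~\ref{lem:quadratic} gives $\Gamma_T=\Omega(T^{e_4}/\log T)$. Therefore $2e_1$, $e_3$ and $e_4$ are all at most $1-a$.

This proves \eqref{eq:frontier} if $a\le\frac12$. If $a>\frac12$, then $e_1\le\frac14$ and $e_3,e_4\le\frac12$, so \eqref{eq:frontier} holds with $\frac12$ in place of $a$. Finally, the inequalities $e_1\le a$ and $2e_1\le1-a$ used only the assumption on $E_1$, and together they give $e_1\le\frac13$.
\end{proof}

\subsection{Analysis: the damped case}

The next lemma says that a damped Polyak method cannot rise far above its earlier values, except at points where $p_T$ is small. We compare with earlier iterates, as do Shamir and Zhang \cite{sz}, and append a fictitious last step, as do Zamani and Glineur \cite{zg1}.

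\begin{lemma}\label{lem:rise}
Suppose that $\eta_t=\gamma_th_t/\|\nabla_t\|^2$ with $0<\gamma_t\le\gamma\le1$ for $t_0\le t<T$. Then
\[
p_T\le4\gamma\,d_{t_0}\qquad\text{or}\qquad h_T\le4\min_{t_0\le t\le T}h_t .
\]
\end{lemma}
\begin{proof}
Write $D=d_{t_0}$ and assume $p_T>4\gamma D$. For the analysis only, let step $T$ be a full Polyak step, with $\gamma_T=1$. For $t_0\le t\le T$ put
\[
\Delta_t=\eta_th_t-\frac{s_t^2}2=\gamma_t\Big(1-\frac{\gamma_t}2\Big)p_t^2,\qquad A_t=\sum_{j=t}^T\Delta_j,\qquad S_t=\sum_{j=t}^T\eta_j .
\]
Then $A_T=p_T^2/2$ and $A_T/S_T=h_T/2$. Summing Lemma~\ref{lem:step} over steps $t,\dots,T$ with $\y=\x_t$ gives $h_tS_t\ge A_t$.

For $t<T$, subtracting $\eta_th_t$ gives $h_t\ge(A_{t+1}-s_t^2/2)/S_{t+1}$. Substitute this into $A_t=(A_{t+1}-s_t^2/2)+\eta_th_t$ and use $s_t^2/2\le\gamma\Delta_t$:
\begin{equation}\label{eq:ratio}
\frac{A_t}{S_t}\ge\frac{A_{t+1}-s_t^2/2}{S_{t+1}}\ge\frac{A_{t+1}}{S_{t+1}}\Big(1-\frac{\gamma\Delta_t}{A_{t+1}}\Big).
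\end{equation}

Lemma~\ref{lem:step} with $\y=\x^\star$ gives $d_{t+1}^2\le d_t^2-2\Delta_t$. Hence $A_{t_0}\le A_T+D^2/2$, and $\Delta_t\le\gamma p_t^2\le\gamma D^2$ for $t<T$. Therefore
\begin{align*}
\sum_{t=t_0}^{T-1}\frac{\gamma\Delta_t}{A_{t+1}}
&=\gamma\sum_{t=t_0}^{T-1}\frac{\Delta_t}{A_t}+\gamma\sum_{t=t_0}^{T-1}\Delta_t\Big(\frac1{A_{t+1}}-\frac1{A_t}\Big)\\
&\le\gamma\log\Big(1+\frac{D^2}{p_T^2}\Big)+\frac{2\gamma^2D^2}{p_T^2}\ \le\ \frac14+\frac18,
\end{align*}
where the last step uses $\log(1+x^2)\le x$ for $x\ge0$. So any product of the factors in parentheses in \eqref{eq:ratio} is at least $\frac12$. It follows that $h_t\ge A_t/S_t\ge h_T/4$ for all $t_0\le t\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}, sufficiency]
Use the rule \eqref{eq:damped}, for which $\gamma_t=(t+1)^{-a}$. Put
\[
t_0=\lfloor T/2\rfloor,\qquad \gamma=\gamma_{t_0}\le2T^{-a},\qquad W=\sum_{t=t_0}^{T-1}\gamma_t\ge\tfrac12T^{1-a},\qquad \mu=\min_{t_0\le t\le T}h_t.
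\]
By Lemma~\ref{lem:step}, $d_{t+1}^2\le d_t^2-\gamma_tp_t^2$ for all $t$. We take the four regimes in turn.
\begin{enumerate}
\item \emph{Convex.} Some $t\in[t_0,T)$ has $p_t^2\le d_{t_0}^2/W$, so $\mu\le Gd_{t_0}/\sqrt W$. By Lemma~\ref{lem:rise},
\begin{equation}\label{eq:convex}
h_T\le4Gd_{t_0}\max\{\gamma,W^{-1/2}\}\le8Gd_{t_0}\,T^{-\min\{a,(1-a)/2\}},
\end{equation}
and $d_{t_0}\le d_0$.

\item \emph{Smooth.} Smoothness gives $h_{t+1}\le h_t(1-\gamma_t+\beta\gamma_t\eta_t/2)$. Lemma~\ref{lem:step} gives $\sum_{t=t_0}^{T-1}\eta_t\le d_0^2/\mu$. With $Z=\beta d_0^2/(2\mu)$ we obtain
\[
1/Z\le h_T/h_{t_0}\le\exp(-W+\gamma Z).
\]
So $W\le\gamma Z+\log Z\le\gamma Z+\sqrt Z$. Since $a\le\frac12$, this implies $Z\ge\min\{W/(2\gamma),W^2/4\}\ge T/16$. By Lemma~\ref{lem:rise} and \eqref{eq:basic},
\[
h_T\le32\beta d_0^2\max\{\gamma^2,1/T\}\le128\,\beta d_0^2\,T^{-2a}.
\]

\item \emph{Strongly convex.} By \eqref{eq:basic}, $p_t\ge\alpha d_t^2/(2G)$ and $d_0\le2G/\alpha$. Hence $d_{t+1}^{-2}\ge d_t^{-2}+\gamma_t\alpha^2/(4G^2)$, and
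\[
d_{t_0}^{-2}\ge\frac{\alpha^2}{4G^2}\Big(1+\sum_{t<t_0}\gamma_t\Big)\ge\frac{\alpha^2T^{1-a}}{8G^2}.
\]
Substituting into \eqref{eq:convex} gives $h_T\le23\,(G^2/\alpha)\,T^{-\min\{(1+a)/2,\,1-a\}}$.

\item \emph{Well conditioned.} By \eqref{eq:basic}, $p_t^2\ge\alpha d_t^2/(4\beta)$. Since $\sum_{t<T}\gamma_t\ge T^{1-a}$,
\[
h_T\le\frac\beta2d_T^2\le\frac\beta2d_0^2\exp\Big(-\frac{\alpha}{4\beta}T^{1-a}\Big).\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Analysis: the case with memory}

Call $t$ a \emph{reset} if the test in line 4 of Algorithm~\ref{alg:memory} succeeds. Time $0$ is a reset. A \emph{phase} consists of a reset and all later times before the next reset. If $t$ is not a reset, then $p_t>4\sigma_t$ and $h_t>b_t$. In particular, $\sigma_t$ and $b_t$ are constant during a phase.

The following lemma shows that the gap stays below $2b_t$, and that the shortened steps cost only a constant factor in progress.

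\begin{lemma}\label{lem:phase}
Consider a phase that starts at time $\tau$, and write $\sigma=\sigma_\tau$ and $b=b_\tau$.
\begin{enumerate}
\item Throughout the phase, $h_t<2b$ and $0<s_t\le\sigma\le p_t$.
\item If $\tau,\dots,\tau+m-1$ belong to the phase, then $\sum_{t=\tau}^{\tau+m-1}\eta_th_t\ge m\sigma^2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_t=2-h_t/b$, so that $u_\tau=1$ and $u_t\le1$ throughout the phase. Then
\begin{equation}\label{eq:u}
\eta_tb=\sigma^2u_t,\qquad \eta_th_t=\sigma^2\big(1-(1-u_t)^2\big),\qquad s_t=u_t(2-u_t)\frac{\sigma^2}{p_t}.
\end{equation}
Thus $0<s_\tau\le\sigma$. If $t>\tau$ and $u_t>0$, then $0<s_t\le u_t\sigma/2$, because $p_t>4\sigma$.

Suppose that $u_t>0$ and that $t+1$ is in the phase. By convexity,
\[
h_t\ge h_{t+1}-\|\nabla_{t+1}\|s_t\ge h_{t+1}\Big(1-\frac{s_t}{4\sigma}\Big).
\]
For $t=\tau$ this gives $h_{\tau+1}\le4b/3$. For $t>\tau$ it gives $2-u_{t+1}\le(2-u_t)/(1-u_t/8)$. So
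\begin{equation}\label{eq:barrier}
u_{\tau+1}\ge\tfrac23,\qquad u_{t+1}\ge\tfrac34u_t\quad(t>\tau).
\end{equation}
By induction $u_t>0$ throughout the phase, which proves the first claim.

For the second claim we track the distances to a family of sublevel sets. For $0<v\le1$ let $K_v=\{\x:h(\x)\le(2-v)b\}$, and define
\[
\Phi_t=\int_0^1\dist(\x_t,K_v)^2\,\frac{dv}{v^3}.
\]
We have $\x_t\in K_v$ exactly when $v\le u_t$. So $\Phi_t$ is finite and $\Phi_\tau=0$.

Let $t$ and $t+1$ be in the phase. Apply Lemma~\ref{lem:step} with $\y$ the point of $K_v$ nearest to $\x_t$:
\[
\dist(\x_{t+1},K_v)^2\le\dist(\x_t,K_v)^2-2\sigma^2u_t\max\{v-u_t,0\}+s_t^2 .
\]
Both distances vanish for $v\le w_t:=\min\{u_t,u_{t+1}\}$. Integrate over $[w_t,1]$ and use $\int_u^1(v-u)v^{-3}\,dv=(1-u)^2/(2u)$:
\[
\Phi_{t+1}\le\Phi_t-\sigma^2(1-u_t)^2+\frac{s_t^2}2\Big(\frac1{w_t^2}-1\Big).
\]
By \eqref{eq:barrier} and the bounds on $s_t$, the last term is at most $\frac58\sigma^2$ for $t=\tau$, and at most $\frac29\sigma^2$ for $t>\tau$.

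If $m\ge3$, sum over $t=\tau,\dots,\tau+m-2$ and use \eqref{eq:u} and $\Phi_{\tau+m-1}\ge0$:
\[
\sum_{t=\tau}^{\tau+m-1}\eta_th_t\ge\sigma^2\Big(m-1-\frac58-\frac29(m-2)\Big)\ge\frac{m\sigma^2}3 .
\]
If $m\le2$, the single term $\eta_\tau h_\tau=\sigma^2$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
The steps are positive by Lemma~\ref{lem:phase}. Fix $T$. For $t\le T$, let $k(t)$ be the last time $k\le t$ with $p_k\le4\sigma_k$. This time is a reset. From $k(t)$ to $t$, the value of $\sigma$ does not change and that of $b$ does not increase. By the first claim of Lemma~\ref{lem:phase},
\begin{equation}\label{eq:certificate}
h_t\le2h_{k(t)},\qquad p_{k(t)}\le4\sigma_t .
\end{equation}
Let $R_t=\sum_{j=t}^T\sigma_j^2$. Apply the second claim of Lemma~\ref{lem:phase} to each phase from $k(t)$ to $T$, and then Lemma~\ref{lem:step}:
\begin{equation}\label{eq:tail}
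R_t\le R_{k(t)}\le3\sum_{j=k(t)}^T\eta_jh_j\le3d_{k(t)}^2 .
\end{equation}
Since $\sigma_t$ is nonincreasing, $T\sigma_T^2\le R_0\le3d_0^2$. The four bounds follow from \eqref{eq:basic}, \eqref{eq:certificate} and \eqref{eq:tail}.
\begin{enumerate}
\item \emph{Convex.} We have $h_T\le8G\sigma_T\le14\,Gd_0/\sqrt T$.

\item \emph{Smooth.} We have $h_T\le64\beta\sigma_T^2\le192\,\beta d_0^2/T$.

\item \emph{Strongly convex.} With $L=24G/\alpha$ we have $R_t\le6h_{k(t)}/\alpha\le L\sigma_t$. Since $\sigma_0^2\le R_0$, this gives $R_0\le L^2$. For $t<T$,
\[
\frac1{R_{t+1}}-\frac1{R_t}\ge\frac{\sigma_t^2}{R_t^2}\ge\frac1{L^2},
\]
so $R_t\le L^2/(t+1)$. Taking $t=\lfloor T/2\rfloor$ in $(T-t+1)\sigma_T^2\le R_t$ gives $\sigma_T\le2L/T$. Hence $h_T\le8G\sigma_T\le384\,G^2/(\alpha T)$.

\item \emph{Well conditioned.} Now $R_t\le6h_{k(t)}/\alpha\le192(\beta/\alpha)\sigma_t^2$. So $R_{t+1}\le(1-\frac{\alpha}{192\beta})R_t$ for $t<T$, and
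\[
h_T\le64\beta\sigma_T^2=64\beta R_T\le192\,\beta d_0^2\Big(1-\frac\alpha{192\,\beta}\Big)^T.\qedhere
\]
\end{enumerate}
\end{proof}

\appendix

\section{A quadratic example in the plane}\label{app:plane}

The examples above have dimension about $T$, because they must defeat every memoryless rule. For the Polyak step itself, two variables are enough to rule out a uniform rate in the first two regimes.

\begin{lemma}
For every $T\ge1$ there are $\mu\in(0,1)$ and $\x_0\in\reals^2\setminus\{0\}$ such that gradient descent with the Polyak step size on $f(u,v)=\frac12(\mu u^2+v^2)$ has $h_T\ge d_0^2/33$. Here one may take $\beta=1$ and $G=d_0$.
\end{lemma}
\begin{proof}
The iterates stay in the ball of radius $d_0$ around the origin, where $\|\nabla f\|\le d_0$. In terms of $\xi_t=v_t/(\sqrt\mu\,u_t)$, the iteration reads
\[
\eta_t=\frac{1+\xi_t^2}{2(\mu+\xi_t^2)},\qquad u_{t+1}=(1-\mu\eta_t)u_t,\qquad \xi_{t+1}=\xi_t\,\frac{1-\eta_t}{1-\mu\eta_t}.
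\]
As $\mu\to0$, the last map converges to $\xi\mapsto(\xi^2-1)/(2\xi)$, uniformly on compact subsets of $(0,\infty)$. The limit is Newton's map for $\xi^2+1$, which is well known to send $\cot\omega$ to $\cot2\omega$.

Take $u_0=1$ and $\xi_0=\cot(\omega/2^{T-1})$ with $\omega\in[\pi/3,2\pi/3]$. In the limit, $\xi_0,\dots,\xi_{T-2}$ are at least $\cot(\pi/3)$, and $\xi_{T-1}=\cot\omega$ changes sign on this interval. So for every small $\mu$ there is an $\omega$ with $\xi_{T-1}=\sqrt\mu$.

With this choice, $\eta_0,\dots,\eta_{T-2}$ stay bounded as $\mu\to0$, so $u_{T-1}\to1$. Also $d_0\to1$. Finally, $v_{T-1}=\mu u_{T-1}$ and $\eta_{T-1}=(1+\mu)/(4\mu)$, so $v_T\to-\frac14$. Hence $h_T\to\frac1{32}$, and the claim holds for small $\mu$.
\end{proof}

\end{document}
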